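# How Much Whitening Does Non-Gaussian Component Analysis Need? Tight Bounds for Log-Density Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Non-Gaussian component analysis* (NGCA) seeks the $m$-dimensional subspace that carries the non-Gaussian part of a density on $\mathbb R^d$. Shiino, Sasaki, Niu and Sugiyama found a combination of log-density derivatives that lies in this subspace whatever the covariance is, and used it to remove *pre-whitening*. However, this vector has to be evaluated at informative points, and their location depends on the covariance. In this paper, we determine how many exact gradient and Hessian–vector queries are needed when $n$ samples are given. We fix $m$, the regularity of the signal and a small constant signal strength, and we assume that the negative log-density Hessian at the origin lies between $I$ and $\kappa I$. A constant number of queries suffices if $n\ge m$. The optimal number is $\Theta(\min\{d,\ln\kappa\})$ if $n=m-1$, and
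$$\Theta\big(\min\{d,\ \kappa^{\frac12-\frac1{2(m-n)}}\}\big)$$
if $n\le m-2$. In the last case, algorithms that query only the whitening-free vector need $\Theta(\kappa^{(m-n-1)/2})$ queries. The lower bounds hold for all adaptive randomized algorithms, even on strongly log-concave densities.

## 1 Introduction

Many high-dimensional distributions differ from a Gaussian along only a few directions. NGCA [1] is the problem of finding these directions when neither the non-Gaussian factor nor the Gaussian covariance is known.

The original algorithm [1] and *least-squares NGCA* (LSNGCA) [2] start by whitening the data, which is delicate when the covariance is ill-conditioned. *Sparse NGCA* [3] avoids this step at the price of semi-definite programming. *Whitening-free LSNGCA* (WF-LSNGCA) [4] avoids it by an identity: the vector
$$v(x)=\nabla\ln p(x)-\nabla^2\ln p(x)\,x$$
always lies in the non-Gaussian subspace. This suggests that conditioning no longer matters once log-density derivatives are available. However, WF-LSNGCA evaluates $v$ at the samples, and the samples already have the right covariance. Later guarantees [5, 6] and statistical query lower bounds [7] concern access through samples or expectations, so they do not separate these two sources of information.

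The distinction matters in Bayesian computation, where derivatives can be evaluated but samples are expensive. Gradient-based dimension reduction [8] also averages over the target density. One could generate the missing samples from the derivatives. However, sampling even a centered Gaussian with condition number $\kappa$ takes $\Omega(\min\{d,\sqrt\kappa\})$ queries [9], a bound recently sharpened by a logarithmic factor [10]. This leaves open whether NGCA costs nothing, as the identity suggests, or as much as sampling.

**Table 1.** Optimal number of queries, up to constants, for fixed $m$ and large $d,\kappa$, under (A1)–(A3) below with fixed $K\ge2m$ and small fixed $\gamma$.

| Samples | Queries to $v$ only | Gradient and Hessian–vector queries |
|---|---|---|
| $n\ge m$ | $O(1)$ | $O(1)$ |
| $n=m-1$ | $\ln\kappa$ | $\min\{d,\ln\kappa\}$ |
| $n=m-\ell,\ \ell\ge2$ | $\kappa^{(\ell-1)/2}$ | $\min\{d,\kappa^{(\ell-1)/(2\ell)}\}$ |

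In this paper, we prove the rates in Table 1. Thus a cost independent of both $d$ and $\kappa$ is possible exactly when $n\ge m$. With two signal components, no samples and large $d$, the optimal cost is $\kappa^{1/4}$, and it is attained by whitening only partially. To our knowledge, these are the first lower bounds for NGCA with derivative queries. We take the derivatives as given and do not study their estimation from data.

Our proofs use several known ideas. The conditioning of Wishart matrices on adaptive queries is due to Braverman et al. [11]; see [12, 13] for rectangular versions. Hiding a perturbation in a small region is a standard device, recently used for Gaussian variational inference [14]. Polynomial filters are a standard way to sample Gaussians (see [9]). We add a balance between filtering and search, a lemma that hides a fixed perturbation of a nearly square Wishart matrix, and a prior that remains Gaussian after samples are observed.

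## 2 Non-Gaussian Component Analysis

In this section, we recall the model and the whitening-free identity, and we define the query problem.

### 2.1 Problem Formulation

We consider densities of the semi-parametric form
$$p(x)=f(B^\top x)\,\phi_Q(x),\tag{1}$$
where $f$ is smooth and positive, $B\in\mathbb R^{d\times m}$ has rank $m$, and $\phi_Q$ is the density of $N(0,Q)$. The target is the *non-Gaussian index space* $E=\mathrm{Range}(B)$. Form (1) includes [1] the generative model
$$x=As+\xi,\tag{2}$$
with an $m$-dimensional signal $s$ and independent nondegenerate centered Gaussian noise $\xi$. We write $\Pi_S$ for the orthogonal projection on a subspace $S$, and $\|\cdot\|$ for the Euclidean and operator norms.

### 2.2 Whitening-Free LSNGCA

The operator that defines $v$ annihilates quadratic forms. Hence, as shown in [4],
$$v(x)=B\,\bar v(B^\top x),\qquad \bar v(y):=\nabla\ln f(y)-\nabla^2\ln f(y)\,y.\tag{3}$$
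WF-LSNGCA estimates $v$ and returns the $m$ leading eigenvectors of $\sum_i v(x_i)v(x_i)^\top$, where the $x_i$ are the samples.

### 2.3 Assumptions and Queries

Let $H:=-\nabla^2\ln p(0)$. The class $\mathcal P=\mathcal P_{d,m}(\kappa,K,\gamma)$ consists of the densities (1) with the following properties.

- **(A1)** $I\preceq H\preceq\kappa I$. We then normalize $B$ by $B^\top H^{-1}B=I_m$ and put $y=B^\top x$ for $x\sim p$.
- **(A2)** The density of $y$ is at most $K$, and $\mathbb E\|y\|^2\le K$.
- **(A3)** $\mathbb P(|w^\top\bar v(y)|\ge\gamma)\ge\gamma$ for every unit vector $w\in\mathbb R^m$.

Assumption (A3) is a uniform counterpart of the requirement in [4] that the $m$ leading eigenvalues do not vanish. Both (A2) and (A3) are invariant under invertible linear maps of the data, so conditioning enters only through (A1).

An algorithm knows the parameters of $\mathcal P$, receives $n$ independent samples from $p$, and makes at most $T$ queries. It may be adaptive and randomized, and its computation is unrestricted. There are two kinds of queries.

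- A *$v$-query* at $x$ returns $v(x)$.
- A *full query* at $(x,w)$, with $\|w\|\le1$, returns $\ln p(x)-\ln p(0)$, $\nabla\ln p(x)$ and $\nabla^2\ln p(x)\,w$.

One full query simulates a $v$-query or a product with $H$. Answers are exact unless stated otherwise.

## 3 Partially Whitened NGCA and Its Optimality

In this section, we give an algorithm and prove that its query cost is optimal. We discard all samples beyond the first $m$ and put $\ell:=m-n\ge0$.

> **Algorithm 1.** Partially whitened NGCA.
>
> **Input:** samples $x_1,\dots,x_n$.
>
> 1. Generate independent $z_1,\dots,z_\ell\sim N(0,\Sigma)$ as in Section 3.1, where $R^{-2}H^{-1}\preceq\Sigma\preceq H^{-1}$ for a known $R\ge1$.
> 2. For each $s=1,2,4,\ldots\le2R$, query $v$ at $\lceil C_1s^{\ell-1}\rceil$ points $x=\sum_{i\le n}\omega_ix_i+s\sum_{j\le\ell}\omega_{n+j}z_j$, each with a fresh $\omega\sim N(0,I_m)$. If $\ell=0$, use only $s=1$.
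> 3. Return the span $\widehat E$ of the $m$ leading eigenvectors of $\sum_xv(x)v(x)^\top$.

Here $C_1$ is a large constant depending on $m,K,\gamma$.

### 3.1 Derivation

Line 2 takes $O(R^{\ell-1})$ queries if $\ell\ge2$, and $O(1+\ln R)$ if $\ell=1$. We can achieve $R=1$ by reading $H$ with $d$ full queries. A polynomial filter gives the intermediate values of $R$.

For $\mu\in[1,\kappa]$, define $\varphi\in(0,\pi/4]$ by $\sin^2\varphi=\mu/(2\kappa)$. Since $\cos2\varphi=1-\mu/\kappa$, the function
$$q_i(\mu):=\frac{\sin((2i+1)\varphi)}{\sin\varphi}=1+2\sum_{j=1}^i\cos(2j\varphi)$$
is a polynomial of degree $i$ in $\mu$. For an integer $1\le t\le\sqrt\kappa$ and independent $\zeta_i\sim N(0,I_d)$, let
$$z=(2\kappa t)^{-1/2}\sum_{i=0}^{t-1}q_i(H)\zeta_i.\tag{4}$$
Horner's rule computes $z$ with $t-1$ products with $H$. Lemma 1 below gives $R=\sqrt{5\kappa}/t$. For $\ell\ge2$, the total cost is therefore
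$$O\big(t+(\sqrt\kappa/t)^{\ell-1}\big),\tag{5}$$
and the two terms balance at $t=\kappa^{(\ell-1)/(2\ell)}$.

### 3.2 Theoretical Analysis

Define
$$T_v=\begin{cases}\ln\kappa,&\ell=1,\\ \kappa^{(\ell-1)/2},&\ell\ge2,\end{cases}\qquad T_{\rm full}=\begin{cases}\min\{d,\ln\kappa\},&\ell=1,\\ \min\{d,\kappa^{(\ell-1)/(2\ell)}\},&\ell\ge2,\end{cases}$$
and put $T_v=T_{\rm full}=1$ for $\ell=0$. The following theorems are proved in Sections 3.3 and 3.4.

**Theorem 1.** *Let $\kappa\ge2$. For every $p\in\mathcal P$, Algorithm 1 returns $\widehat E=E$ with probability at least $9/10$. It can be run with $CT_v$ $v$-queries, or with $CT_{\rm full}$ full queries, where $C$ depends only on $m,K,\gamma$.*

**Theorem 2.** *For every $m\ge1$ there are $c_m,\gamma_m,N_m>0$ with the following property. Let $0\le n<m$, $K\ge2m$, $0<\gamma\le\gamma_m$ and $d,\kappa\ge N_m$. Suppose that an algorithm makes at most $c_mT_v$ $v$-queries, or at most $c_mT_{\rm full}$ full queries, and outputs a unit vector $\hat u$. Then some $p\in\mathcal P$ satisfies*
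$$\mathbb P\big(\|\Pi_E\hat u\|\ge1/2\big)\le1/10.$$
*This $p$ has its mode at the origin. At every $x$, the matrix $-\nabla^2\ln p(x)$ lies between $I$ and $\kappa I$, and also between $H/2$ and $3H/2$.*

So finding one vector within $60^\circ$ of $E$ is as costly as finding all of $E$. The hard densities have condition number at most $3$ after the change of variables $x\mapsto H^{1/2}x$. Their difficulty comes entirely from the unknown covariance.

With exact answers, the subclass (2) is degenerate: its densities are analytic, so $m$ random $v$-queries find $E$. The next result, proved in Appendix A, shows that any positive error in the answers restores the rates.

**Corollary 1.** *Take the parameters of Theorem 2 and $0<\varepsilon\le1/2$. Restrict $\mathcal P$ to densities generated by (2), allow an adversarial error of norm at most $\eta$ in each answer, and require $\|\Pi_{\widehat E}-\Pi_E\|\le\varepsilon$ with probability $9/10$. The lower bounds of Theorem 2 hold for every $\eta>0$. The upper bounds of Theorem 1 hold when $\eta$ is sufficiently small in terms of $d,\kappa,m,K,\gamma,\varepsilon$.*

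### 3.3 Proof of Theorem 1

Constants in this proof depend only on $m,K,\gamma$.

**Step 1.** We begin with the filter.

**Lemma 1.** *The covariance $\Sigma$ of (4) satisfies $\frac{t^2}{5\kappa}H^{-1}\preceq\Sigma\preceq H^{-1}$.*

*Proof.* On the eigenspace of $H$ with eigenvalue $\mu$, the matrix $H\Sigma$ equals
$$\frac1t\sum_{i<t}\sin^2((2i+1)\varphi)=\frac12-\frac{\sin4t\varphi}{4t\sin2\varphi},$$
which is at most $1$. If $t\varphi\ge\pi/4$, then $\sin2\varphi\ge4\varphi/\pi\ge1/t$, so the expression is at least $1/4\ge t^2/(5\kappa)$. Otherwise every angle $(2i+1)\varphi$ is below $\pi/2$, and the expression is at least
$$\frac{4\varphi^2}{\pi^2}\cdot\frac{4t^2-1}{3}\ge\frac{2t^2}{\pi^2\kappa}\ge\frac{t^2}{5\kappa}.\qquad\square$$

**Step 2.** Next, we show that one scale $s$ is suitable. Put $Y=B^\top(x_1,\dots,x_n)$ and $Z=B^\top(z_1,\dots,z_\ell)$. A query at scale $s$ has $B^\top x=M_s\omega$, where $M_s=(Y,sZ)\in\mathbb R^{m\times m}$. We claim that, with probability at least $0.96$, some scale used by the algorithm satisfies
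$$\sigma_{\min}(M_s)\ge c,\qquad|\det M_s|\le Cs^{\ell-1}.\tag{6}$$

Let $\ell\ge1$. The columns of $Z$ are independent Gaussians with a common covariance between $R^{-2}I$ and $I$. So, for a constant $b\ge1$, its singular values satisfy $1/(bR)\le\sigma_\ell\le\sigma_1\le b$ with probability at least $0.98$. Let $s\ge1$ be the least power of two with $s\sigma_\ell\ge1/b$. Then $s\le2R$ and $s\sigma_\ell\le2b$.

Let $O$ be an orthonormal basis of $\mathrm{Range}(Z)$. By (A2), for every unit $u$ and all $\tau,r>0$,
$$\mathbb P(|u^\top y|\le\tau)\le K/r^2+2\tau K(2r)^{m-1}.$$
This is small if we take $r$ large and then $\tau$ small. Apply it to the distance of each column of $Y$ from the span of $O$ and the preceding columns, and bound $\|Y\|$ by Markov's inequality. With probability at least $0.98$, we obtain $|\det(Y,O)|\ge c$ and $\|(Y,O)\|\le C$. Now (6) follows from
$$M_s=(Y,O)\,\mathrm{diag}(I_n,\,sO^\top Z).$$
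For $\ell=0$, the same argument applies to $M_1=Y$.

**Step 3.** Condition on (6), and let $\mathcal B$ be the centered ball of radius $\sqrt{2K/\gamma}$ in $\mathbb R^m$. On $\mathcal B$, the density of $M_s\omega$ is at least $cs^{-(\ell-1)}$. Its law is thus a mixture in which the uniform law on $\mathcal B$ has weight at least $c's^{-(\ell-1)}$. For any constant $N_0$ and large enough $C_1$, the points $B^\top x$ include $N_0$ independent uniform points of $\mathcal B$ with probability at least $0.99$.

By (A2), $\mathbb P(y\notin\mathcal B)\le\gamma/2$. By (A3), each set $\{y\in\mathcal B:|w^\top\bar v(y)|\ge\gamma\}$ with $\|w\|=1$ then has volume at least $\gamma/(2K)$. These sets are preimages under $\bar v$ of unions of two half-spaces, so their VC dimension is bounded in terms of $m$. On such a class, empirical frequencies converge uniformly at a distribution-free rate [15]. For a large constant $N_0$, every one of these sets therefore contains a queried point, with probability at least $0.99$. By (3),
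$$\sum_xv(x)v(x)^\top\succeq\gamma^2BB^\top.\tag{7}$$
The left side has range in $E$, so $\widehat E=E$. The total failure probability is at most $0.06$.

**Step 4.** Finally, we count queries. The choice $t=1$ needs no products with $H$ and costs $O(T_v)$ $v$-queries. Reading $H$ costs $d+O(1)$ full queries in total. For $\ell\ge2$, the choice $t=\lfloor\kappa^{(\ell-1)/(2\ell)}\rfloor$ in (5) gives the remaining bound. $\square$

### 3.4 Proof of Theorem 2

Constants in this proof depend only on $m$. We work in a dimension $D\le d$, chosen in Step 6, and append $d-D$ independent standard Gaussian coordinates, which an algorithm can simulate. Put
$$L=\frac{\kappa}{40D},\qquad\Lambda=\frac LD=\frac{\kappa}{40D^2}.$$
Both $D$ and $\Lambda$ will exceed large constants. We use the standard fact [16] that, for a standard Gaussian $k\times j$ matrix with $k\ge j$, each of the inequalities $\sigma_{\max}\le\sqrt k+\sqrt j+r$ and $\sigma_{\min}\ge\sqrt k-\sqrt j-r$ fails with probability at most $e^{-r^2/2}$.

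**Step 1.** We first show that a Wishart matrix conceals a perturbation of bounded norm, even one known to the algorithm.

**Lemma 2.** *Let $a\ge0$ and $W=G_0^\top G_0$, where $G_0\in\mathbb R^{(D-a)\times D}$ is standard Gaussian. Fix $\delta\in\mathbb R^D$ and $1\le t\le D/(10(a+1))$. For any algorithm making $t$ adaptive matrix–vector products, its transcripts under $W$ and under $W+\delta\delta^\top$ are within $3\|\delta\|(t/D)^{1/4}$ in total variation.*

*Proof.* Fix the random seed. We may assume that $\delta\ne0$ and that the queries are orthonormal. We show by induction that, after $j$ queries,
$$W+\delta\delta^\top=N_j+W_j+\delta_j\delta_j^\top.$$
Here $N_j$ is computed from the transcript without using $\delta$, while $W_j$ and $\delta_j$ live on the orthogonal complement of the queries. Given the transcript, $\delta_j$ is determined and $W_j$ is standard Wishart with $k=D-a-j$ degrees of freedom.

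Take the next query as the first basis vector of that complement, and write $\delta_j=(\sigma,w)$. Rotating the rows of a Gaussian factor of $W_j$ gives
$$W_j=\binom{\sqrt\alpha}{g}\binom{\sqrt\alpha}{g}^{\!\top}+(0\oplus W_{j+1}),$$
where $\alpha\sim\chi^2_k$, $g\sim N(0,I_{D-j-1})$ and $W_{j+1}$ are independent. Set
$$\alpha'=\alpha+\sigma^2,\qquad g'=\frac{\sqrt\alpha\,g+\sigma w}{\sqrt{\alpha'}},\qquad\delta_{j+1}=\frac{\sqrt\alpha\,w-\sigma g}{\sqrt{\alpha'}}.$$
Direct multiplication shows that
$$W_j+\delta_j\delta_j^\top=\binom{\sqrt{\alpha'}}{g'}\binom{\sqrt{\alpha'}}{g'}^{\!\top}+\big(0\oplus(W_{j+1}+\delta_{j+1}\delta_{j+1}^\top)\big).$$
The new answer is equivalent to $(\alpha',g')$, which together with $\delta_j$ determines $(\alpha,g)$. This completes the induction. When $\delta=0$, the pair $(\alpha',g')$ has the law of $(\alpha,g)$.

We bound the Kullback–Leibler divergence of the law of $(\alpha',g')$ from that of $(\alpha,g)$. Put $u=\sigma^2/\alpha$, so that
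$$\mathbb Eu=\frac{\sigma^2}{k-2},\qquad\mathbb Eu^2=\frac{\sigma^4}{(k-2)(k-4)}.$$
The scalar $\alpha'$ contributes
$$\frac{\sigma^2}2-\frac{k-2}2\,\mathbb E\ln(1+u)\le\frac{\sigma^4}{4(k-4)},$$
because $\ln(1+u)\ge u-u^2/2$. Conditionally on $\alpha'$, the Gaussian vector $g'$ contributes on average
$$\mathbb E\Big[\frac{\sigma^2\|w\|^2}{2\alpha'}+\frac{D-j-1}{2}\Big(\ln(1+u)-\frac u{1+u}\Big)\Big]\le\frac{\sigma^2\|w\|^2}{2(k-2)}+\frac{D\sigma^4}{4(k-2)(k-4)},$$
because $\ln(1+u)-u/(1+u)\le u^2/2$. Since $k-4\ge D/2$ for $j<t$, the sum is at most $2\|\delta_j\|^4/D$.

The perturbation grows slowly. Conditionally on the past,
$$\mathbb E\|\delta_{j+1}\|^2\le\|w\|^2+\sigma^2\frac{D-j-1}{k-2}\le\Big(1+\frac{2(a+1)}D\Big)\|\delta_j\|^2.$$
The maximal inequality for nonnegative supermartingales gives $\mathbb P(\max_{j<t}\|\delta_j\|^2>r)\le2\|\delta\|^2/r$.

Modify the perturbed process by switching to the unperturbed transitions once $\|\delta_j\|^2>r$. By the chain rule, the modified process has divergence at most $2tr^2/D$ from the unperturbed one. By Pinsker's inequality, the required distance is at most $2\|\delta\|^2/r+r\sqrt{t/D}$. Take $r=\|\delta\|(D/t)^{1/4}$. $\square$

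**Step 2.** Second, we construct a random density. Fix $\rho\in(0,1/2)$ so small that a uniform unit vector $\theta\in\mathbb R^{n+1}$ has $\mathbb P(|\theta_1|<2\rho)\le0.01$ for every $n<m$. Let $\mathcal U\subset\mathbb R^m$ be the closed ball of radius $\rho$ around $e_1$. Fix a nonzero smooth $\psi\ge0$ supported in $\mathcal U$, so small that $\psi\le0.01/m$ and that $h:=\ln(1+\psi)$ satisfies $\|\nabla^2h\|\le1/2$.

For $F=(F_1,\dots,F_m)\in\mathbb R^{D\times m}$ and $G\in\mathbb R^{(D-m-n)\times D}$, define
$$J_0=I+G^\top G,\qquad J=J_0+FF^\top,\qquad p(x)\propto\big(1+\psi(F^\top x)\big)\,\phi_{J^{-1}}(x).\tag{8}$$
The columns of $F$ receive the scales
$$\lambda_1=\dots=\lambda_{n+1}=\lambda,\qquad\lambda_{n+2}=\dots=\lambda_m=\Lambda.$$
If $\ell\ge2$, we take $\lambda=1$. If $\ell=1$, we draw $\ln\lambda$ uniformly from $[\frac12\ln\Lambda,\ln\Lambda]$. Given $\lambda$, draw $F$, $G$ and $X\in\mathbb R^{D\times n}$ from the joint density proportional to
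$$\exp\Big(-\sum_i\frac{\|F_i\|^2}{2\lambda_i}-\frac{\|G\|_{\rm Fro}^2}{2L}-\frac12\mathrm{tr}(X^\top JX)\Big).\tag{9}$$
We have deliberately left out the factor $(\det J)^{n/2}$. As a result, both conditional laws are Gaussian.

- **(P1)** Given $(\lambda,F,G)$, the columns of $X$ are independent $N(0,J^{-1})$ vectors.
- **(P2)** Given $(\lambda,X)$, the columns of $F$ and the rows of $G$ are independent centered Gaussians. With $\Theta_\tau:=(\tau^{-1}I+XX^\top)^{-1}$, the covariance is $\Theta_{\lambda_i}$ for $F_i$ and $\Theta_L$ for each row of $G$.

Note that $\Theta_\tau\preceq\tau I$, with equality on the subspace $X^\perp:=\mathrm{Range}(X)^\perp$.

**Step 3.** Third, we check that $p$ is admissible.

**Lemma 3.** *With probability at least $0.9$, the density (8) belongs to $\mathcal P_{D,m}(\kappa,2m,2\gamma_m)$, has index space $\mathrm{Range}(F)$, and has the additional properties in Theorem 2.*

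*Proof.* By (P2), $\|G\|^2\le9DL$ except with probability $e^{-D/2}$. Also $\mathbb E\|F\|^2_{\rm Fro}\le mD\Lambda=mL$, so $\|F\|^2\le DL$ except with probability $m/D$. On these events, $\|J\|\le1+\kappa/4\le\kappa/2$. The Hessian bounds follow from
$$-\nabla^2\ln p(x)=J_0+F\big(I-\nabla^2h(F^\top x)\big)F^\top.$$
Since $h$ vanishes near $0$, the mode is $0$ and $H=J$.

Put $\Psi=F^\top J^{-1}F=U(I+U)^{-1}$, where $U=F^\top J_0^{-1}F$. The space $\ker G\cap X^\perp$ contains an $m$-dimensional subspace $S$, and $J_0^{-1}\succeq\Pi_S$. Given $(\lambda,X,G)$, the vectors $\Pi_SF_i$ are independent $N(0,\lambda_i\Pi_S)$ with $\lambda_i\ge1$. Hence $c_0I\preceq\Psi\preceq I$ with probability at least $0.99$, for a constant $c_0>0$.

Take $B=F\Psi^{-1/2}$. The density of $B^\top x$ is at most $2\phi_{I_m}$, which gives (A2). For (A3), note that
$$\bar v(B^\top x)=\Psi^{1/2}\nu(F^\top x),\qquad\nu(y):=\nabla h(y)-\nabla^2h(y)y.$$
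Suppose that $w^\top\nu\equiv0$ for some $w\ne0$. By Euler's identity, $\partial_wh$ is then positively homogeneous of degree one. Compact support forces $\partial_wh\equiv0$ and then $h\equiv0$, a contradiction. So $\int\nu\nu^\top dy\succ0$.

The density of $F^\top x$ is bounded below on $\mathcal U$ by a constant. Thus, uniformly in unit $w$, the variable $w^\top\bar v(B^\top x)$ is bounded and has second moment bounded below. This gives (A3) with a constant, which we call $2\gamma_m$. $\square$

**Step 4.** Fourth, we remove $F$ from the answers. Consider an algorithm with $T$ queries. Call a query point $x$ a *hit* if $F^\top x\in\mathcal U$. Let $\mathcal E$ be the event that a hit occurs or that $\|\Pi_E\hat u\|\ge1/2$.

The density $p$ is within $0.01/m$ of $\phi_{J^{-1}}$ in total variation. By (P1), we may replace the samples by $X$ at a cost of $0.01$. Until the first hit, the answers for $p$ equal those for $\phi_{J^{-1}}$. So we may use the latter without changing $\mathbb P(\mathcal E)$.

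We now replace these answers by those for $\phi_{J_0^{-1}}$, keeping the samples $X$. For $v$-queries nothing changes, since all answers are zero. For full queries, condition on $(\lambda,X,F)$. By (P2),
$$J=I+\Theta_L^{1/2}\Big(W+\sum_{i\le m}\delta_i\delta_i^\top\Big)\Theta_L^{1/2},\qquad\delta_i:=\Theta_L^{-1/2}F_i,$$
where $W$ is as in Lemma 2 with $a=m+n$. The eigenvalues of $\Theta_L^{-1}\Theta_{\lambda_i}$ are at most $1$ on $\mathrm{Range}(X)$ and equal $\lambda_i/L\le1/D$ on $X^\perp$. Hence $\mathbb E\|\delta_i\|^2\le n+1\le m$.

A full query needs two matrix–vector products. We apply Lemma 2 to remove the $\delta_i$ one at a time, simulating the other fixed terms. This changes $\mathbb P(\mathcal E)$ by at most $3m^{3/2}(2T/D)^{1/4}$, which is at most $0.01$ provided that
$$T\le cD\qquad\text{(needed for full queries only).}\tag{10}$$
In the resulting experiment, the whole run is a function of $X$, $G$ and the seed. By (P2), it is independent of $F$ given $(\lambda,X)$.

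**Step 5.** Fifth, we bound $\mathbb P(\mathcal E)$ in this experiment.

*The output.* Let $\widetilde F$ have columns $F_i/\sqrt{\lambda_i}$. Then $\mathbb E\|\widetilde F^\top\hat u\|^2\le m$. The projection of $\widetilde F$ on $X^\perp$ is a standard Gaussian $(D-n)\times m$ matrix, so $\sigma_{\min}(\widetilde F)\ge\sqrt D/2$ with probability tending to one as $D$ grows. Since $\|\Pi_E\hat u\|\le\|\widetilde F^\top\hat u\|/\sigma_{\min}(\widetilde F)$, we get $\mathbb P(\|\Pi_E\hat u\|\ge1/2)\le0.01$ for large $D$.

*The hits.* Let $F'=(F_1,\dots,F_{n+1})$. Given $(\lambda,X)$, the $(n+1)\times n$ matrix $F'^\top X$ has i.i.d. centered nondegenerate Gaussian rows. Its range is therefore a uniformly random hyperplane. Let $\theta$ be a unit normal, with $\theta=1$ if $n=0$. At a cost of $0.01$, we count only hits on the event $|\theta_1|\ge2\rho$.

Condition on $\lambda,X,G,X^\top F$ and the seed. Fix a query point $x$ and put $r=\|\Pi_{X^\perp}x\|$. By (P2), the coordinates $F_i^\top x$ are independent Gaussians with variances $\lambda_ir^2$. The mean of $F'^\top x$ lies in the hyperplane, so
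$$\theta^\top F'^\top x=\sqrt\lambda\,r\xi,\qquad\xi\sim N(0,1).$$
A hit requires $|\theta^\top F'^\top x-\theta_1|\le\rho$. Hence it requires $r>0$ and
$$\rho\le\sqrt\lambda\,r|\xi|\le2,\qquad|F_i^\top x|\le\rho\quad(n+2\le i\le m).\tag{11}$$

*Case $\ell\ge2$.* Here $\lambda=1$. By Markov's inequality and the bound on a Gaussian density, (11) has probability at most
$$\mathbb E|\xi|^{\ell-1}\Big(\frac r\rho\Big)^{\ell-1}\Big(\frac{\rho}{r\sqrt\Lambda}\Big)^{\ell-1}\le C\Lambda^{-(\ell-1)/2}.$$
A union bound shows that these hits have probability at most $0.01$ if
$$T\le c\Lambda^{(\ell-1)/2}.\tag{12}$$

*Case $\ell=1$.* We must check that the samples do not reveal $\lambda$, which is trivial if $n=0$. Let $\tau$ range over the $D-n$ scales of the columns of $F$ and the rows of $G$. Integrating (9), the density of $X$ given $\lambda$ is proportional to
$$e^{-\|X\|^2_{\rm Fro}/2}\prod_\tau\det(I+\tau X^\top X)^{-1/2}\ \propto\ \pi_0(X)\,w_\lambda(X),$$
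where
$$\pi_0(X)\propto e^{-\|X\|_{\rm Fro}^2/2}\det(X^\top X)^{-(D-n)/2},\qquad w_\lambda(X)=\prod_\tau\det\big(I+(\tau X^\top X)^{-1}\big)^{-1/2}.$$
The map $X\mapsto V=X^\top X$ sends Lebesgue measure to a multiple of $\det(V)^{(D-n-1)/2}dV$. So $\pi_0$ can be normalized, and under it $V$ is an $n\times n$ standard Wishart matrix with $n$ degrees of freedom, whatever $D$ is. Moreover,
$$1\ge w_\lambda\ge\exp\Big(-\tfrac12\mathrm{tr}(V^{-1})\sum_\tau\tau^{-1}\Big),\qquad\sum_\tau\tau^{-1}\le\frac m{\sqrt\Lambda}+\frac1\Lambda.$$
By dominated convergence, $\mathbb E_{\pi_0}w_\lambda\ge0.99$ for large $\Lambda$, uniformly in $D$ and $\lambda$. The law of $X$ given $\lambda$ is then within $0.01$ of $\pi_0$ in total variation.

Replace this law by $\pi_0$ and keep the conditional laws (P2). The query points are now independent of $\lambda$. For fixed $r$ and $\xi$, condition (11) confines $\ln\lambda$ to an interval of length $\ln(4/\rho^2)$. Its probability is at most $C/\ln\Lambda$. So these hits have probability at most $0.01$ if
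$$T\le c\ln\Lambda.\tag{13}$$

**Step 6.** Finally, we collect the bounds. Under (10) and the relevant one of (12) and (13), the average success probability is at most $0.06$. By Lemma 3, some admissible $p$ has success probability at most $0.06/0.9<1/10$. It remains to choose $D$.

- For $v$-queries, (10) is not needed. Take $D$ to be a large constant, so that $\Lambda\ge c\kappa$.
- For full queries with $\ell=1$, take $D=\min\{d,\lfloor\ln\kappa\rfloor\}$. Then $\ln\Lambda\ge\frac12\ln\kappa$ for large $\kappa$.
- For full queries with $\ell\ge2$, take $D=\min\{d,\lfloor\kappa^{(\ell-1)/(2\ell)}\rfloor\}$. Then $\Lambda\ge\kappa^{1/\ell}/40$ and $\Lambda^{(\ell-1)/2}\ge cD$.

In each case, $D$ and $\Lambda$ are large when $N_m$ is large, and the conditions on $T$ hold when $c_m$ is small. $\square$

## 4 Conclusions

In this paper, we determined, up to constants, the number of log-density queries that NGCA needs for fixed signal dimension, fixed regularity and small fixed signal strength. The whitening-free identity removes all dependence on conditioning when $m$ samples are available, and no algorithm achieves this uniformly in the dimension with fewer. When at least two samples are missing and the dimension is large, partial whitening is optimal, and it is polynomially cheaper than Gaussian sampling. The sharp dependence on $m$ and $\gamma$ remains open.

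## References

1. G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, K.-R. Müller. In search of non-Gaussian components of a high-dimensional distribution. *JMLR*, 2006.
2. H. Sasaki, G. Niu, M. Sugiyama. Non-Gaussian component analysis with log-density gradient estimation. *AISTATS*, 2016.
3. E. Diederichs, A. Juditsky, A. Nemirovski, V. Spokoiny. Sparse non Gaussian component analysis by semidefinite programming. arXiv:1106.0321.
4. H. Shiino, H. Sasaki, G. Niu, M. Sugiyama. Whitening-free least-squares non-Gaussian component analysis. arXiv:1603.01029.
5. Y. S. Tan, R. Vershynin. Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods. arXiv:1704.01041.
6. N. Goyal, A. Shetty. Non-Gaussian component analysis using entropy methods. arXiv:1807.04936.
7. I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. arXiv:1611.03473.
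8. O. Zahm, T. Cui, K. Law, A. Spantini, Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Mathematics of Computation*, 2022.
9. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599.
10. H. Zhou, T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492.
11. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.
12. W. Swartworth, D. P. Woodruff. Optimal eigenvalue approximation via sketching. arXiv:2304.09281.
13. N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379.
14. J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
15. V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.
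16. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## Appendix A. Proof of Corollary 1

**Lower bounds.** Let $p$ be a density (8) satisfying the events in the proof of Lemma 3. For $x\sim p$ and an independent $\zeta\sim N(0,J^{-1})$, let $p_\tau$ be the density of $\sqrt{1-\tau}\,x+\sqrt\tau\,\zeta$. The vector $x$ is a linear image of $F^\top x$ plus an independent centered Gaussian. So $p_\tau$ is generated by (2) for $0<\tau<1$. By reversibility of this Gaussian transition,
$$p_\tau(x)\propto\big(1+\psi_\tau(F^\top x)\big)\phi_{J^{-1}}(x),\qquad\psi_\tau(y)=\mathbb E\,\psi\big(\sqrt{1-\tau}\,y+\sqrt\tau\,\Psi^{1/2}\xi\big),$$
where $\xi\sim N(0,I_m)$.

Since $\psi$ is smooth with compact support, $\psi_\tau-\psi$ and its first two derivatives tend to zero as $\tau\to0$, even after multiplication by $1+\|y\|$. The convergence is uniform in $y$ and in $\Psi\preceq I$. Also $\|F\|^2\le\kappa$.

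So one small $\tau$ works for all these $p$. The proof of Lemma 3 leaves enough slack to give $p_\tau\in\mathcal P_{D,m}(\kappa,2m,\gamma_m)$, with the same index space. The exact answers for $p$ are $\eta$-accurate answers for $p_\tau$. Since $0\le\psi_\tau\le0.01/m$, the replacement of the samples in Step 4 remains valid. The rest of Section 3.4 is unchanged. Finally, $\|\Pi_{\widehat E}-\Pi_E\|\le1/2$ implies $\|\Pi_E\hat u\|\ge1/2$ for every unit $\hat u\in\widehat E$.

**Upper bounds.** Fix all parameters except $\eta$. The limits below are in probability as $\eta\to0$, uniformly over $\mathcal P$ and the errors.

The computed vectors $z_j$ converge to the exact ones. Indeed, they come from a fixed number of products with $H$, or from the inverse square root of the symmetrized estimate of $H$. Since $\|B\|^2\le\kappa$, property (6) holds for the computed vectors with slightly changed constants. The coefficients $\omega$ are drawn afterwards, so Step 3 of Section 3.3 still applies. For small $\eta$, inequality (7) holds for the true values at the queried points with probability at least $0.93$. As $B^\top B\succeq I$, the matrix $N$ of these values has range $E$ and $m$-th singular value at least $\gamma$.

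A sample equals $H^{-1}By$ plus an independent centered Gaussian with covariance at most $I$, so $\mathbb E\|x_i\|^2\le K+d$. The queried points are therefore bounded in probability. Each value $v(x)$ is obtained with error at most $\eta(1+\|x\|)$, so the observed matrix is $N+\Delta$ with $\|\Delta\|\to0$. Then
$$\|(I-\Pi_{\widehat E})N\|\le\sigma_{m+1}(N+\Delta)+\|\Delta\|\le2\|\Delta\|,$$
which gives $\|\Pi_{\widehat E}-\Pi_E\|\le2\|\Delta\|/\gamma$. This is at most $\varepsilon$ with probability at least $9/10$ for small $\eta$. $\square$
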